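# The Large-Sample Limit of SNEkhorn: Faithful Dimension Reduction under Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SNEkhorn is a dimensionality reduction method that matches a symmetric entropic affinity with a doubly stochastic Gaussian kernel. Its robustness to heteroscedastic noise has so far been supported by experiments. We determine the large-sample limit of its global minimizers, without idealizing the affinity or the loss. The data lie on a manifold and carry high-dimensional noise whose level depends on position and batch. The perplexity may be anywhere between $2$ and $n^{1-c}$.

We first find the asymptotic form of the affinity: the perplexity only sets the weight of the self-loops, and the bandwidth is the noise energy divided by $\log n$. We then prove that the rescaled embeddings converge to the minimizers of a Dirichlet energy minus a differential entropy, so that batch effects disappear. Finally, we solve the limit problem for a large class of signals, including Gaussian mixtures whose means span a plane, bent isometrically in the ambient space. If the mean noise level does not depend on position, SNEkhorn removes the noise, undoes the bending and returns the orthogonal projection onto that plane. Cluster shapes, sizes and distances are all recovered, up to one explicit scale factor.

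## 1 Introduction

Neighbor embeddings such as SNE [2] and t-SNE [3] place a dataset in a low-dimensional space by matching two affinity matrices. Users want to read the resulting picture as a map of the data, and they are commonly warned against it. Cluster sizes and distances between clusters can be misleading [4, 5, 6], and differences in noise level can distort the picture [14]. This raises a basic question. Given enough noisy samples, does the optimal embedding converge, and does its limit show the true geometry?

**Large-Sample Theory of Neighbor Embeddings.** Early guarantees show that well-separated clusters stay separated [7, 8]. Auffinger and Fletcher [9] obtain limits of t-SNE minimizers when the perplexity is proportional to the sample size $n$. For smaller perplexities, Murray and Pickarski [10] and Calder, Huang, Murray and Pickarski [11] compute the limit of the loss along a fixed smooth map, after replacing the bandwidths by their asymptotic values. Those results concern noiseless data and do not give convergence of minimizers. For t-SNE at realistic perplexities, Haridas and Murray [12] describe such convergence as an open problem.

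**Doubly Stochastic Affinities and Noise.** High-dimensional noise adds a term $b_i+b_j$ to the squared distance between distinct samples [13, 14]. Sinkhorn scaling of a Gaussian kernel removes this term, provided the bandwidth is common to all points and the diagonal is deleted [14, 15, 16]. Van Assel, Vayer, Flamary and Courty [1] introduced symmetric entropic affinities, which are doubly stochastic and constrain the entropy of each row, and built SNEkhorn on them. They observed that it corrects batch effects, and they left the representation of large-scale structure open. Their affinity has one bandwidth per point and keeps its diagonal, so the argument of [14] does not apply.

**Contributions.** We analyze the whole method, from the noisy samples to the global minimizers of the loss.

- In Section 3 we find the asymptotic form of the symmetric entropic affinity (Theorem 1). It connects true neighbors across all batches. Classical entropic affinities do not (Proposition 2).
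- In Section 4 we prove that SNEkhorn embeddings converge to the minimizers of an explicit energy (Theorem 3). This covers constant perplexity, curved manifolds, and every target dimension up to the intrinsic one.
- In Section 5 we minimize this energy exactly for a nonparametric class of signals. We deduce that SNEkhorn recovers their geometry at all macroscopic scales (Theorem 4).

All proofs are in Appendix A.

**Notations.** We set $L=\log n$, $\ell=\log L$ and $r=L^{-1/2}$. Constants $c,C>0$ may depend on the model but not on $n$, and $\tilde O(\cdot)$ hides a fixed power of $\ell$. "With high probability" (w.h.p.) means with probability tending to one. We write $|\cdot|$ for Euclidean and Frobenius norms, $I(\cdot\,;\cdot)$ for mutual information, and $h_2$ for binary entropy. The differential entropy $\mathsf h$ equals $-\infty$ for laws without a density. The variance of a random vector is the trace of its covariance. Finally, $\operatorname{kl}(a|b)=a\log(a/b)-a+b$, which satisfies $\operatorname{kl}(a|b)\ge(\sqrt a-\sqrt b)^2$.

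## 2 SNEkhorn and Noisy Manifolds

**Symmetric Entropic Affinities.** Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ and $C_{ij}=|\mathbf x_i-\mathbf x_j|^2$. Let $\mathcal S_n$ be the set of symmetric doubly stochastic matrices, and let $H_i(P)=-\sum_jP_{ij}\log P_{ij}$. The affinity of [1] at perplexity $\xi$ is

$$
P^{\rm se}=\arg\min\big\{\langle P,C\rangle:\ P\in\mathcal S_n,\ H_i(P)\ge\log\xi\ \text{ for all } i\big\}.\tag{SEA}
$$

As in [1], self-loops are allowed and have zero cost.

**The SNEkhorn Loss.** For $z_1,\dots,z_n\in\mathbb R^q$, let $Q_z$ be the doubly stochastic matrix of the form $\exp(f_i+f_j-|z_i-z_j|^2)$. SNEkhorn minimizes $\operatorname{KL}(P^{\rm se}|Q_z)$ over $z$. Since $Q_z$ solves an entropic optimal transport problem,

$$
\frac1n\operatorname{KL}(P^{\rm se}|Q_z)=\frac1n\sum_{ij}P^{\rm se}_{ij}|z_i-z_j|^2-\min\big\{I(Z;Z')+\mathbb E|Z-Z'|^2\big\}+\text{const}.\tag{1}
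$$

The minimum is over couplings of the empirical law of $z$ with itself. We call a sequence $z=z^{(n)}$ *SNEkhorn embeddings* if the left side of (1) is within $o(1)$ of its infimum. This includes all global minimizers.

**Data Model.** Each sample has a latent position $s\in\mathbb R^d$ and a batch $k\in\{1,\dots,K\}$. The pairs $\omega_i=(s_i,k_i)$ are i.i.d. with law $m$. Under $m$, the position $S$ has density $\mu$, and the batch is $k$ with conditional probability $\tau_k(S)$. We observe only

$$
\mathbf x_i=\Psi(s_i)+\sqrt{b(\omega_i)/p}\;\zeta_i .
$$

Here $\Psi:\mathbb R^d\to\mathbb R^D\subset\mathbb R^p$ is a fixed embedding, the $\zeta_i$ are independent $\mathcal N(0,I_p)$ vectors, and $b(s,k)$ is the noise energy. Throughout the paper we assume $q\le d$ and the following.

- **(A1)** $\log\mu$ is $C^2$ and its Hessian has polynomial growth. Moreover $\mu$ satisfies a Poincaré inequality $\operatorname{Var}f(S)\le C\,\mathbb E|\nabla f(S)|^2$.
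- **(A2)** $\Psi$ is $C^3$ with bounded derivatives of orders one to three, and $|\Psi(s)-\Psi(s')|\ge c\min(1,|s-s'|)$.
- **(A3)** $\log\tau_k$ and $\log b(\cdot,k)$ are $C^2$, and are bounded together with their first two derivatives.
- **(A4)** $p\ge(\log n)^7$ and $2\le\xi\le n^{1-c}$.

The noise does not vanish as $n\to\infty$, and its energy may be any fixed multiple of the signal variance. Two functions will appear in the limit: the induced metric and the mean noise energy at a position,

$$
g(s)=\nabla\Psi(s)^\top\nabla\Psi(s),\qquad \beta(s)=\sum_k\tau_k(s)\,b(s,k).
$$

## 3 Symmetric Entropic Affinities under Noise

### 3.1 Perplexity as a Self-Loop Weight

For $P\in\mathcal S_n$, let $e_i=1-P_{ii}$ be the mass that leaves point $i$. The row entropy splits as

$$
H_i(P)=\psi(e_i)-D_i,\qquad \psi(e)=h_2(e)+eL,\qquad D_i=\sum_{j\ne i}P_{ij}\log\frac{nP_{ij}}{e_i}\ \ge 0.\tag{2}
$$

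Let $\alpha\in(0,1)$ be the solution of $\psi(\alpha)=\log\xi$. By (A4),

$$
\frac cL\le\alpha\le1-c,\qquad \alpha\sim\frac{\log\xi}{\log n},\qquad \Lambda:=\psi'(\alpha)=\log\frac{n(1-\alpha)}{\alpha}=L+O(\ell).
$$

By (2), every matrix feasible for (SEA) has $e_i\ge\alpha$ for all $i$.

Noise makes every unit of off-diagonal mass costly. One therefore expects each row to send out as little mass as possible, and to reach the required entropy by spreading that mass over $n^{1-o(1)}$ points. We now make this precise.

### 3.2 The Limiting Kernel

Fix $s$ and write $b^k=b(s,k)$. By Lemma 6, there is a unique $a(s)\in\mathbb R^K$ for which the matrix

$$
W_{kl}(s)=\tau_l(s)\,\big(\pi(b^k+b^l)\big)^{d/2}\exp\frac{b^ka_k+b^la_l}{b^k+b^l}
$$

has unit row sums. It describes how mass is exchanged between batches.

Let $R$ be the smallest multiple of $r$ that exceeds $\ell^2$, and call $[-R,R]^d$ the *core*. A pair $(\omega,\omega')$ is *regular* if $s$ and $s'$ lie in the core and $|s-s'|\le r\ell$. Define

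$$
u(\omega)=\log\frac{L^{d/2}\sqrt{\det g(s)}}{\mu(s)}+a_k(s)
$$

on the core, and $u=0$ elsewhere. For regular pairs, with $b=b(\omega)$ and $b'=b(\omega')$, define

$$
\kappa(\omega,\omega')=\exp\frac{b\,u(\omega)+b'u(\omega')-L\,|\Psi(s)-\Psi(s')|^2}{b+b'} .
$$

Set $\kappa=0$ for all other pairs. This symmetric kernel does not involve $\xi$. We write $\kappa_{ij}=\kappa(\omega_i,\omega_j)$.

**Theorem 1 (Asymptotic form of the affinity).** *Let $M_{ij}=P^{\rm se}_{ij}/(n\alpha)$ for $i\ne j$, and let $e_i$ and $D_i$ be computed from $P^{\rm se}$. The following hold w.h.p.*

*(a) $e_i\ge\alpha$ for all $i$, and $\frac1n\sum_ie_i\le\alpha\,(1+\tilde O(1/L))$.*

*(b) $\displaystyle\sum_{i\ne j}\Big(\sqrt{M_{ij}}-\sqrt{\kappa_{ij}}/n\Big)^2=\tilde O(L^{-2})$.*

*(c) $\displaystyle\frac1{n\alpha}\sum_{i\in A}D_i=\tilde O\Big(\frac{|A|}n+\frac1L\Big)$, uniformly over sets of indices $A$.*

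In short, $P^{\rm se}\approx(1-\alpha)I_n+\alpha\,\kappa/n$. The off-diagonal part is a Gaussian kernel in the *clean* distances, with bandwidth $(b+b')/\log n$. This differs from noiseless entropic affinities, whose bandwidth is set by the density and the perplexity [10]. Here the density affects only the normalization, and the perplexity affects only $\alpha$.

**Comparison between $P^{\rm e}$ and $P^{\rm se}$.** The classical entropic affinity has rows $P^{\rm e}_{ij}\propto e^{-C_{ij}/\varepsilon_i}$, each with entropy $\log\xi$.

**Proposition 2.** *Let $\phi(\omega')=|\Psi(s_1)-\Psi(s')|^2+b(\omega')$ and $\delta>0$. The share of $\sum_{j\ne1}P^{\rm e}_{1j}$ carried by the points with $\phi(\omega_j)>\inf\phi+\delta$ tends to zero in probability. This holds with or without self-loops.*

For instance, if the batches have distinct constant noise levels, a typical point takes all its neighbors from the quietest batch. If there is a single batch and $\nabla b(s_1)\neq0$, the neighbors of the first point stay at a positive distance from $s_1$ as $n\to\infty$. By Theorem 1, $P^{\rm se}$ has neither defect.

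## 4 The Continuum Limit of SNEkhorn

Let $H^1(\mu)$ be the space of maps $T:\mathbb R^d\to\mathbb R^q$ such that $T$ and its weak Jacobian $\nabla T$ are in $L^2(\mu)$. Define

$$
\mathcal D(T)=\mathbb E\big[\beta\,\operatorname{tr}(\nabla T\,g^{-1}\nabla T^\top)(S)\big],\qquad F(T)=\tfrac12\mathcal D(T)-\mathsf h(T(S)).
$$

Let $d_{\rm BL}$ be the bounded Lipschitz distance, which metrizes weak convergence.

**Theorem 3 (Convergence of the embeddings).** *The energy $F$ attains its minimum on $H^1(\mu)$. Let $z$ be any sequence of SNEkhorn embeddings, and let $y_i=\sqrt{2\alpha/L}\;z_i$. Then*

$$
\inf_{T\in\arg\min F}\ d_{\rm BL}\Big(\frac1n\sum_i\delta_{(s_i,y_i)},\ \operatorname{Law}\big(S,T(S)\big)\Big)\longrightarrow0\quad\text{in probability.}
$$

The theorem has three consequences.

- **Batches merge.** In the limit, the location of a point is a function of its clean position alone. The noise enters only through its conditional mean $\beta$.
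- **The perplexity acts as a zoom.** The set of minimizers does not depend on $\xi$.
- **The manifold is not torn.** The limit is a Sobolev map, so it has no jump across a hypersurface, even when $q<d$.

**Outline of the argument.** The repulsion term in (1) is squeezed between two differential entropies (Lemma 7). The attraction term is $\frac L2\sum M_{ij}|y_i-y_j|^2$. The error in Theorem 1(b) is much smaller than $1/L$, so $M$ can be replaced by $\kappa/n^2$ simultaneously for all embeddings of moderate size. It remains to exclude that a few points gain entropy by moving very far away. This is the purpose of Theorem 1(c).

## 5 Recovery of the Global Geometry

We now solve the limit problem. Write $S=(S^\parallel,S^\perp)\in\mathbb R^q\times\mathbb R^{d-q}$ and assume the following for some $\sigma>0$.

- **(B1)** $S^\parallel=U+\sigma G$, where $G$ is standard Gaussian and independent of $U$. The law of $U$ is arbitrary, except that it is not carried by an affine hyperplane.
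- **(B2)** $S^\perp$ is independent of $(U,G)$ and has Poincaré constant at most $\sigma^2$.
- **(B3)** $\Psi$ is isometric, meaning $g=I_d$, and $\beta$ is constant.

The main example is a mixture of Gaussians with covariance $\sigma^2I_d$ whose means span a $q$-plane. The mixing law can be any compactly supported law, discrete or continuous, and (A1) then holds by [21]. Finite mixtures with different in-plane covariances, all at least $\sigma^2I_q$, are also covered. The function $\beta$ is constant whenever the noise level is independent of the position, however much the batches differ.

**Theorem 4 (Faithfulness).** *Under (B1)–(B3), the minimizers of $F$ are exactly the maps $T(s)=\beta^{-1/2}Os^\parallel+v$, with $O$ orthogonal and $v\in\mathbb R^q$. Hence every sequence of SNEkhorn embeddings satisfies*

$$
\min_{O,\,v}\ \frac1n\sum_{i=1}^n\min\bigg(1,\ \Big|\frac{\sqrt{2\beta\log\xi}}{\log n}\,z_i-Os_i^\parallel-v\Big|\bigg)\longrightarrow0\quad\text{in probability.}
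$$

The algorithm is not given $\Psi$, $d$, the batches or the noise levels, and its affinities are local. It nevertheless selects the right $q$ latent directions and reproduces the distances between remote clusters.

The condition on $\beta$ cannot simply be dropped.

**Proposition 5.** *Suppose that $g=I_d$ and that an affine map $T$ minimizes $F$. Then $\mathbb E[\beta(S)\mid T(S)]$ is constant.*

So SNEkhorn always merges batches, but it distorts the picture when the mean noise level varies across it.

**Remark (The role of the latent normalization).** With a globally normalized latent kernel, the repulsion found in [11] is $\log\int\nu^2$ in place of $-\mathsf h$, where $\nu$ is the density of $T(S)$. After this substitution, and with $g=I_d$, no affine map of finite energy is a critical point (Appendix A.6). This supports the choice made in [1], in response to the distortions reported in [24], of normalizing both affinities doubly stochastically.

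**Related work.** SNE with a common bandwidth reproduces data that already fit in $\mathbb R^q$ [22]. For isotropic Gaussian latent variables, the optimality of linear encoders follows from the Gaussian spectral gap [23]. Our proof of Theorem 4 applies that gap conditionally on $U$, and combines it with the argument behind the Shannon lower bound of rate-distortion theory [25]. The link between entropic self-transport and entropy is known [17, 18], and Lemma 7 gives a form that needs no regularity. Our passage from graphs to Sobolev maps follows ideas of [19, 20].

## 6 Conclusion

Under high-dimensional noise, symmetric entropic affinities are close to lazy random walks on the clean manifold, and the global minimizers of SNEkhorn have a continuum limit at every perplexity in the range (A4). For a broad class of signals, that limit is an undistorted projection.

The results have limits. They are asymptotic, and the bandwidth shrinks only logarithmically in $n$. They concern near-minimizers of the loss and do not show that gradient descent finds one. They use the self-loops of (SEA) and a positive noise level in an essential way. Finally, they cover the Gaussian latent kernel and not the heavy-tailed variant t-SNEkhorn.

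## A Proofs

We call a quantity *negligible* if it is $O(e^{-c\ell^2})$. It stays negligible when multiplied by a power of $L$. We use three standard facts.

- A Poincaré inequality implies $\mathbb P(|S|>x)\le Ce^{-cx}$ [26]. In particular $\mu(|s|_\infty>R-2)$ is negligible.
- For a law on a Euclidean space with all moments finite, the empirical law of $n$ samples satisfies $\mathbb E\,W_2^2\le Cn^{-c}$, where $W_2$ is the Wasserstein distance to the true law [27].
- For $Y\in\mathbb R^q$, any variable $V$, any function $f$ and any $v>0$, the Gaussian maximum entropy bound gives

$$
\mathsf h(Y\mid V)\le\frac q2\log(2\pi v)+\frac1{2v}\,\mathbb E|Y-f(V)|^2.\tag{3}
$$

Equality in (3) requires that $Y$ have law $\mathcal N(f(V),vI_q)$ given $V$.

### A.1 Expansion of the Kernel

**Lemma 6.** *The vector $a(s)$ exists, is unique, and is bounded together with its first two derivatives. Let $\mathcal N_{s,kl}$ be the centered Gaussian law with covariance $\frac12(b^k+b^l)g(s)^{-1}$. For a regular pair $\omega=(s,k)$, $\omega'=(s+rv,l)$,*

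$$
\kappa(\omega,\omega')\,m(d\omega')=W_{kl}(s)\,\big(1+r\,\Pi(v)+\tilde O(1/L)\big)\,\mathcal N_{s,kl}(dv).\tag{4}
$$

*Here $\Pi$ is an odd polynomial of degree at most three, whose coefficients depend on $(s,k,l)$ and are polynomially bounded in $s$. Moreover,*

$$
\sum_{kl}\tau_kW_{kl}\,\frac{b^k+b^l}2=\beta.\tag{5}
$$

*Proof.* The matrix $\tau_kW_{kl}$ is symmetric. Consider the function

$$
a\mapsto\sum_{kl}\tau_k(b^k+b^l)W_{kl}-2\sum_k\tau_kb^ka_k .
$$

It is convex. The terms with $k=l$ make it coercive and make its Hessian positive definite. Its partial derivatives are $2\tau_kb^k(\sum_lW_{kl}-1)$, so $a(s)$ is its unique minimizer. By the implicit function theorem this minimizer is smooth in $(\tau,b)$, and (A3) gives the bounds on $a$. Symmetry and the unit row sums give (5).

To prove (4), take the logarithm of $\kappa(\omega,\omega')\mu(s')\tau_l(s')r^d$. The term $\log L^{d/2}$ in $u$ cancels $\log r^d$ exactly. By (A2),

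$$
L|\Psi(s+rv)-\Psi(s)|^2=v^\top g\,v+r\,\langle\nabla\Psi\,v,\nabla^2\Psi(v,v)\rangle+O(r^2|v|^4).
$$

Expand $\log\mu$, $\log\det g$, $\log\tau_l$, $a_l$ and $b(\cdot,l)$ to first order at $s$. The terms of order zero give $W_{kl}\,\mathcal N_{s,kl}(dv)$. The terms of order $r$ are linear or cubic in $v$. The remainder is $\tilde O(r^2)$, because $|v|\le\ell$ and $|s|=O(\ell^2)$. Exponentiating gives (4). ∎

The odd term in (4) integrates to zero on the ball $|v|\le\ell$, and the Gaussian mass outside this ball is negligible. Therefore

$$
\int\kappa(\omega,\cdot)\,dm\le1+\tilde O(1/L)\ \text{ for all }\omega,\qquad \int\kappa(\omega,\cdot)\,dm\ge1-\tilde O(1/L)\ \text{ if }|s|_\infty\le R-1.\tag{6}
$$

We also have $|u|=\tilde O(1)$. Hence $\kappa\le e^{\tilde O(1)}=n^{o(1)}$, and the gradient of $\kappa$ obeys the same bound on regular pairs.

### A.2 Proof of Theorem 1

We construct a matrix $P^*$ of Gibbs form and a nearby feasible matrix $P^0$. Convexity then forces $P^{\rm se}$ to be close to both. Write $b_i=b(\omega_i)$ and $u_i=u(\omega_i)$.

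**Step 1: typical samples.** Divide the core into cubes of side $r$, and treat its complement as one more cell. Every cell $B$ has $\mu(B)\ge e^{-\tilde O(1)}$. Hoeffding's and Markov's inequalities show that, w.h.p.:

- each cell $B$ contains $n_B\ge n\mu(B)/2$ points;
- the bounds (6) hold for $\frac1n\sum_{j\ne i}\kappa_{ij}$, for all $i$;
- the fraction of points with $|s_i|_\infty>R-2$ is negligible, and $\max_i|s_i|=O(L)$.

Gaussian tail bounds give $\langle\zeta_i,\zeta_j\rangle/p=\delta_{ij}+O(\sqrt{L/p})$ for all $i,j$, w.h.p. The cross terms between signal and noise are $O(L\sqrt{L/p})$. By (A4), uniformly in $i\ne j$,

$$
C_{ij}=|\Psi(s_i)-\Psi(s_j)|^2+b_i+b_j+O(L^{-2}).\tag{7}
$$

**Step 2: the Gibbs matrix.** Define

$$
\gamma_i=\frac{2b_i}{\Lambda-u_i}=\frac{2b_i}L\big(1+\tilde O(1/L)\big),\qquad P^*_{ij}=(1-\alpha)\exp\Big(-\frac{2C_{ij}}{\gamma_i+\gamma_j}\Big).
$$

For every $P\in\mathcal S_n$, symmetry gives

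$$
\sum_{ij}\gamma_i\operatorname{kl}(P_{ij}|P^*_{ij})=\langle P,C\rangle-\sum_i\gamma_iH_i(P)+\text{const}.
$$

Suppose that $P^0\in\mathcal S_n$ has $H_i(P^0)=\log\xi$ for all $i$. Then $P^{\rm se}$ has no larger cost than $P^0$ and no smaller row entropies. Since the $\gamma_i$ are comparable to each other,

$$
\sum_{ij}\operatorname{kl}(P^{\rm se}_{ij}|P^*_{ij})\le C\sum_{ij}\operatorname{kl}(P^0_{ij}|P^*_{ij}).\tag{8}
$$

For $i\neq j$, the choice of $\gamma$ gives

$$
\log\frac{nP^*_{ij}}\alpha=\frac{\gamma_iu_i+\gamma_ju_j-2(C_{ij}-b_i-b_j)}{\gamma_i+\gamma_j}.
$$

Combining this with (7), we get for regular pairs

$$
nP^*_{ij}/\alpha=\kappa_{ij}\,\big(1+\tilde O(1/L)\big),\tag{9}
$$

and for all pairs $i\ne j$

$$
e^{-CL^3}\le nP^*_{ij}/\alpha\le C\,(e^{u_i}+e^{u_j})\,e^{-cL\min(1,|s_i-s_j|^2)}.\tag{10}
$$

Now $\int e^u\,dm\le CL^{d/2}R^d+1$. In an irregular pair, either $|s-s'|>r\ell$, or one point lies outside the core, where $u=0$. So the right side of (10) has a negligible integral over irregular pairs. By Markov's inequality, w.h.p.

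$$
\frac1{n\alpha}\sum_{i\ne j\ \text{irregular}}P^*_{ij}\quad\text{is negligible.}\tag{11}
$$

**Step 3: a matrix with exact entropies.** Let $\eta=\ell^{C_0}/L$, with $C_0$ large. Put $A_{ij}=(1-2\eta)\alpha\kappa_{ij}/n$ for $i\ne j$, and $A_i=\sum_{j\ne i}A_{ij}$. By Step 1, $A_i\le(1-\eta)\alpha$ for all $i$, and $A_i\ge(1-3\eta)\alpha$ if $|s_i|_\infty\le R-1$.

For $\rho\in[\alpha,(1+2\eta)\alpha]^n$, let $t_i=\rho_i-A_i\in[\eta\alpha,2\alpha]$. For $i\ne j$ in the same cell $B$, set

$$
P_{ij}(\rho)=A_{ij}+\frac{t_it_j}{\sum_{l\in B}t_l}.
$$

Set $P_{ij}(\rho)=A_{ij}$ for points in different cells, and fill the diagonal so that the rows sum to one. The off-diagonal mass of row $i$ is

$$
e_i=\rho_i-\frac{t_i^2}{\sum_{l\in B}t_l}\in[\rho_i-\eta\alpha,\ \rho_i],
$$

because $n_B=n^{1-o(1)}$. In particular $P(\rho)\in\mathcal S_n$. The added entries are at most $4\alpha L/n_B$. Hence $D_i\le\alpha\ell^{C_1}$, with $C_1$ independent of $C_0$.

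We now apply (2) on the faces of the box. If $\rho_i=\alpha$, then $H_i\le\psi(\alpha)=\log\xi$. If $\rho_i=(1+2\eta)\alpha$, then $\psi'\ge L/2$ on $[\alpha,e_i]$, and for $C_0>C_1$

$$
H_i\ge\log\xi+\tfrac12\eta\alpha L-\alpha\ell^{C_1}\ge\log\xi .
$$

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if, for each $i$, its $i$-th component has opposite signs on the two $i$-th faces. It yields $\rho$ such that $P^0=P(\rho)$ has $H_i(P^0)=\log\xi$ for all $i$.

**Step 4: the distance from $P^0$ to $P^*$.** We split the right side of (8) into four parts.

- *Diagonal entries.* Since $P^*_{ii}=1-\alpha\ge c$, each contributes $O(\eta^2\alpha^2)$.
- *Regular pairs with $|s_i|_\infty\le R-2$.* In the cell $B$ of $i$, all $t_l$ lie in $[\eta\alpha,5\eta\alpha]$, so the added entries are at most $25\eta\alpha/n_B$. Within this cell $\kappa_{ij}\ge c/\mu(B)$. With (9), this gives $P^0_{ij}=P^*_{ij}(1+O(\eta))$. These pairs contribute $O(n\alpha\eta^2)$.
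- *Irregular pairs with $|s_i|_\infty\le R-2$.* Here $P^0_{ij}=0$, and (11) bounds the contribution.
- *Rows with $|s_i|_\infty>R-2$.* By (10), $\operatorname{kl}(P^0_{ij}|P^*_{ij})\le CL^3P^0_{ij}+P^*_{ij}$. These rows form a negligible fraction of all rows. By (9) and (11), they contribute $n\alpha$ times a negligible quantity.

Let $M^*_{ij}=P^*_{ij}/(n\alpha)$. Then (8) gives

$$
\sum_{i\ne j}\operatorname{kl}(M_{ij}|M^*_{ij})=\tilde O(L^{-2}).\tag{12}
$$

**Step 5: conclusion.** Part (b) follows from (12), (9) and (11).

By (b) and the triangle inequality, $(\sum M_{ij})^{1/2}\le(n^{-2}\sum\kappa_{ij})^{1/2}+\tilde O(1/L)$. Together with (2), this proves (a).

For (c), we use $e_i\ge\alpha$ to write

$$
\frac{D_i}{n\alpha}\le\sum_{j\ne i}M_{ij}\log(n^2M_{ij})\le\sum_{j\ne i}\Big[\operatorname{kl}(M_{ij}|M^*_{ij})+M_{ij}\big(1+\log(n^2M^*_{ij})\big)\Big].
$$

By (10), $\log(n^2M^*_{ij})\le\tilde O(1)$. By (a), every row of $M$ has mass at least $1/n$, so the rows in $A$ have total mass at most $|A|/n+\tilde O(1/L)$. Summing over $i\in A$ proves (c). ∎

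### A.3 Proof of Proposition 2

Condition on $\omega_1$, and let $\phi_0=\inf\phi+b_1$. By (7), w.h.p. at least $c_\delta n$ indices $j\neq1$ have $C_{1j}\le\phi_0+\delta/2$, for some $c_\delta>0$. The entropy of a Gibbs distribution with nonnegative costs is at least its log-partition function. Therefore

$$
(1-c)L\ge\log\xi\ge\log(c_\delta n)-(\phi_0+\delta/2)/\varepsilon_1,
$$

and $\varepsilon_1=O(1/L)$. The share in question is at most $c_\delta^{-1}\exp(-(\delta/2-o(1))/\varepsilon_1)$, which tends to zero. ∎

### A.4 The Repulsion Term as an Entropy

For a square-integrable $Y\in\mathbb R^q$ and $t>0$, define

$$
G_t(Y)=\inf\Big\{I(Y;Y')+\frac{\mathbb E|Y-Y'|^2}{2t}\Big\},\qquad \mathsf h_t(Y)=G_t(Y)+\frac q2\log(2\pi t).
$$

The infimum is over couplings in which $Y'$ has the law of $Y$. Below, $N$ is an independent standard Gaussian vector.

**Lemma 7.**

*(i) $\mathsf h(Y)\le\mathsf h_t(Y)\le\mathsf h(Y+\sqrt{t/2}\,N)$.*

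*(ii) If the law of $Y$ is a mixture of the laws of $Y_0$ and $Y_1$ with weights $1-\delta$ and $\delta$, then $\mathsf h_t(Y)\le h_2(\delta)+(1-\delta)\mathsf h_t(Y_0)+\delta\,\mathsf h_t(Y_1)$.*

*(iii) $\big|G_t(Y)^{1/2}-G_t(\tilde Y)^{1/2}\big|\le\sqrt{2/t}\;W_2(Y,\tilde Y)$.*

*Proof.* (i) The lower bound is (3) with $V=Y'$ and $v=t$.

For the upper bound, let $V=Y+\sqrt{t/2}\,N$, and let $Y'$ be a conditionally independent copy of $Y$ given $V$. By the chain rule,

$$
I(Y;Y')=2I(Y;V)-I(Y,Y';V)=\mathsf h(V)-q\log(\pi et)+\mathsf h(V\mid Y,Y').
$$

By (3) with $v=t/4$ and the parallelogram identity,

$$
\mathsf h(V\mid Y,Y')\le\frac q2\log\frac{\pi t}2+\frac2t\,\mathbb E\Big|V-\frac{Y+Y'}2\Big|^2=\frac q2\log\frac{\pi t}2+q-\frac{\mathbb E|Y-Y'|^2}{2t}.
$$

Hence $G_t(Y)\le\mathsf h(V)-\frac q2\log(2\pi t)$.

(ii) Mix a coupling for $Y_0$ with a coupling for $Y_1$. If $J$ is the mixture label, then $I(Y;Y')\le h_2(\delta)+I(Y;Y'\mid J)$.

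(iii) Take a coupling $(\tilde Y,\tilde Y')$, and apply an optimal transport kernel from $\tilde Y$ to $Y$ independently to its two components. The mutual information does not increase, and the $L^2$ distance between the components grows by at most $2W_2$. ∎

### A.5 Proof of Theorem 3

Put $t=\alpha/L$, so that $cL^{-2}\le t\le1/L$. In the variables $y_i=\sqrt{2t}\,z_i$, the loss (1) equals, up to a constant,

$$
F_n(y)=\tfrac12\mathcal D_n(y)-\mathsf h_t(y),\qquad \mathcal D_n(y)=L\sum_{i\ne j}M_{ij}|y_i-y_j|^2 .
$$

Here $\mathsf h_t(y)$ refers to the empirical law of $y$, and $\mathsf h_t(y|_A)$ to that of $(y_i)_{i\in A}$. We also use

$$
\mathcal D^\kappa_n(y)=\frac L{n^2}\sum_{ij}\kappa_{ij}|y_i-y_j|^2,\qquad \mathcal D^\kappa(f)=L\iint\kappa\,|f(\omega)-f(\omega')|^2\,dm\,dm .
$$

By Theorem 1(b) and the triangle inequality, simultaneously for all $y$,

$$
\big|\mathcal D_n(y)^{1/2}-\mathcal D_n^\kappa(y)^{1/2}\big|\le\tilde O(r)\,\max_i|y_i| .\tag{13}
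$$

**Step 1: upper bound.** Fix a bounded $T\in H^1(\mu)$, and write $T$ also for the embedding $(T(s_i))_i$. We show that $F_n(T)\le F(T)+o_{\mathbb P}(1)$.

For $\varphi\in C_c^\infty$, (4) and (5) give $\mathcal D^\kappa(\varphi)\to\mathcal D(\varphi)$. The U-statistic $\mathcal D_n^\kappa(\varphi)$ has a kernel of size $n^{o(1)}$, so it converges in probability to the same limit.

For general $f\in H^1(\mu)$, use

$$
L\,|f(s+rv)-f(s)|^2\le|v|^2\int_0^1|\nabla f(s+\theta rv)|^2\,d\theta .
$$

On regular pairs we have $\mu(s)\le2\mu(s+\theta rv)$, and the measure (4) is at most $Ce^{-c|v|^2}dv$. Hence $\mathbb E\,\mathcal D_n^\kappa(f)\le C\|\nabla f\|_{L^2(\mu)}^2$. Since $C_c^\infty$ is dense in $H^1(\mu)$, we get $\mathcal D_n^\kappa(T)\to\mathcal D(T)$ in probability. By (13), the same holds for $\mathcal D_n(T)$.

W.h.p. the empirical law of the $T(s_i)$ is within $n^{-c}$ of the law of $T(S)$ in $W_2$. Both laws have $G_t=O(\ell)$ by Lemma 7(i). By Lemma 7(iii) and (i),

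$$
\mathsf h_t\big((T(s_i))_i\big)\ge\mathsf h_t(T(S))-o(1)\ge\mathsf h(T(S))-o(1).
$$

This proves the claim.

Bounded maps suffice to reach $\inf F$. Indeed, replace each coordinate $T_j$ by $B\tanh(T_j/B)$. This does not increase $\mathcal D$, and it lowers the entropy by $2\sum_j\mathbb E\log\cosh(T_j/B)$, which tends to zero as $B\to\infty$.

Finally, $\inf F$ is finite. It is bounded below by (3) and the Poincaré inequality. It is bounded above because $\mathsf h(S)$ is finite, so a coordinate projection has finite energy. Altogether,

$$
\inf F_n\le\inf F+o_{\mathbb P}(1).\tag{14}
$$

**Step 2: from indices to functions.** View $m$ as a law on $\mathbb R^{d+1}$. It has no atoms, and w.h.p. it is within $n^{-c}$ of its empirical law in $W_2$. So there is a map $\iota$ that pushes $m$ to the uniform law on $\{1,\dots,n\}$, with the following property after decreasing $c$. Outside a set of measure $n^{-c}$, the point $\omega_{\iota(\omega)}$ lies in the batch of $\omega$ and within distance $n^{-c}$ of $\omega$.

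The kernel $\kappa$ and its gradient are $n^{o(1)}$ on regular pairs. The pairs within $2n^{-c}$ of the boundary of the regular set have measure $n^{-c+o(1)}$. Therefore

$$
|\mathcal D^\kappa_n(y)-\mathcal D^\kappa(y\circ\iota)|\le n^{-c+o(1)}\max_i|y_i|^2 .\tag{15}
$$

Every subsequence has a further subsequence along which, almost surely, Theorem 1 and (15) hold for large $n$ and $\limsup_n\inf F_n\le\inf F$. Fix such an outcome, and let $y$ be the rescaled SNEkhorn embeddings. Then $\limsup F_n(y)\le\inf F$. Translate $y$ so that each of its coordinates has median zero.

**Step 3: the entropy of a set of points.** We claim that for every nonempty $A$, with $\delta=|A|/n$,

$$
\delta\,\mathsf h_t(y|_A)\le r\,\mathcal D_n(y)+\tilde O(\delta+1/L).\tag{16}
$$

Draw $i$ uniformly from $A$, and then draw $j\ne i$ with probability $P^{\rm se}_{ij}/e_i$. Let $V=y_i+\sqrt{t/2}\,N$. By Lemma 7(i) and data processing,

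$$
\mathsf h_t(y|_A)\le\mathsf h(V)\le I(i;j)+\mathsf h(V\mid j).
$$

Comparing the conditional law of $j$ with the uniform law gives $I(i;j)\le\mathbb E[D_i/e_i]$. By (3) with $v=r/2$, and since $1/r=rL$,

$$
\mathsf h(V\mid j)\le\frac q2\log(\pi r)+\frac{qt}{2r}+rL\,\mathbb E|y_i-y_j|^2\le rL\,\mathbb E|y_i-y_j|^2
$$

for large $n$. Multiplying by $\delta$ and using $e_i\ge\alpha$ and Theorem 1(c) proves (16).

Take $A=\{1,\dots,n\}$ in (16). Since $F_n(y)\le C$, we obtain the preliminary bound $\mathcal D_n(y)=\tilde O(1)$.

**Step 4: compactness.** Let $\hat y$ be obtained by clipping each coordinate of $y$ to $[-L^{1/4},L^{1/4}]$, and let $f_n=\hat y\circ\iota$. Clipping does not increase $\mathcal D_n$. So (13), (15) and the preliminary bound give

$$
\mathcal D^\kappa(f_n)\le\mathcal D_n(y)+o(1).\tag{17}
$$

Let $\chi$ be a smooth probability density supported in the unit ball, and put $T_n(s)=\int f_n(s+rv,1)\chi(v)\,dv$. By Cauchy–Schwarz, for every $\omega=(s,k)$,

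$$
|\nabla T_n(s)|^2+L\,|T_n(s)-f_n(\omega)|^2\le CL\int_{|v|\le1}|f_n(s+rv,1)-f_n(\omega)|^2\,dv .
$$

If $|s|_\infty\le R-1$, the measure (4) is at least $c\,dv$ on the unit ball. The other values of $s$ have negligible mass, and $|f_n|\le CL^{1/4}$. Integrating against $m$ therefore gives

$$
\|\nabla T_n\|^2_{L^2(\mu)}+L\,\|T_n-f_n\|^2_{L^2(m)}\le C\,(\mathcal D_n(y)+1).\tag{18}
$$

The Poincaré inequality now bounds the variance of $f_n$. A mean differs from a median by at most one standard deviation, so

$$
\|f_n\|^2_{L^2(m)}\le C\,(\mathcal D_n(y)+1).\tag{19}
$$

Let $A=\{i:\hat y_i\ne y_i\}$. By (19), $\delta=|A|/n=\tilde O(r)$. Let $Y_n=y_i+\sqrt{t/2}\,N$, with $i$ uniform outside $A$. Lemma 7 and (16) give

$$
\mathsf h_t(y)\le(1-\delta)\,\mathsf h(Y_n)+o(1).\tag{20}
$$

By (3) and (19), $\mathsf h(Y_n)\le C+\frac q2\log(\mathcal D_n(y)+1)$. Since $F_n(y)\le C$, the preliminary bound improves to $\mathcal D_n(y)=O(1)$.

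Thus $T_n$ is bounded in $H^1(\mu)$. By Rellich's theorem, a subsequence converges in $L^2_{\rm loc}$ to some $T\in H^1(\mu)$. By (18), $f_n(\cdot,k)\to T$ in $L^2_{\rm loc}$ for *every* batch $k$. Since $\delta\to0$, we conclude that

$$
\frac1n\sum_i\delta_{(s_i,y_i)}\longrightarrow\operatorname{Law}(S,T(S))\quad\text{weakly.}\tag{21}
$$

**Step 5: lower bound.** The variables $Y_n$ converge in law to $T(S)$ and have bounded second moments. Up to a constant, $\mathsf h(Y)$ equals $\mathbb E|Y|$ minus the relative entropy of $Y$ with respect to the density proportional to $e^{-|y|}$. Relative entropy is lower semicontinuous, so (20) yields

$$
\limsup\mathsf h_t(y)\le\mathsf h(T(S)).\tag{22}
$$

For the attraction term, fix $\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^{q\times d})$ and let $\vartheta(\omega,\omega')=\frac12(\Phi(s)+\Phi(s'))(s'-s)$. Expanding a square gives

$$
\mathcal D^\kappa(f)\ge2B_n(f)-L\iint\kappa\,|\vartheta|^2\,dm\,dm,\qquad B_n(f)=L\iint\kappa\,\langle f(\omega')-f(\omega),\vartheta\rangle\,dm\,dm .
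$$

By (4) and (5), the subtracted term converges to $\mathbb E[\beta\operatorname{tr}(\Phi g^{-1}\Phi^\top)]$. For the same reason, $B_n(\varphi)\to\mathbb E[\beta\operatorname{tr}(\nabla\varphi\,g^{-1}\Phi^\top)]$ for every $\varphi\in C_c^\infty$.

Since $\vartheta$ is antisymmetric,

$$
B_n(f)=-2\int\langle f,w_n\rangle\,dm,\qquad w_n(\omega)=L\int\vartheta(\omega,\omega')\,\kappa(\omega,\omega')\,m(d\omega').
$$

We have $\vartheta=r\Phi(s)v+O(r^2|v|^2)$, and the leading term of (4) is even in $v$. So the functions $w_n$ are uniformly bounded. They are also supported in a fixed compact set. The linear forms $B_n$ are therefore equicontinuous for $L^2_{\rm loc}$ convergence. Approximating $T$ by smooth maps in $H^1(\mu)$, we get

$$
B_n(f_n)\to\mathbb E[\beta\operatorname{tr}(\nabla T\,g^{-1}\Phi^\top)].
$$

Now let $\Phi$ tend to $\nabla T$ in $L^2(\mu)$. With (17), this gives $\liminf\mathcal D_n(y)\ge\mathcal D(T)$. Combining this with (22),

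$$
F(T)\le\liminf F_n(y)\le\inf F .
$$

So $T$ is a minimizer. The set of minimizers is invariant under translations, which allows us to undo the centering. Hence (21) and the subsequence argument of Step 2 prove the theorem. ∎

### A.6 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* After replacing $T$ by $\sqrt\beta\,T$, we may assume $\beta=1$. We write $T$ also for the random vector $T(S)$.

Given $U$, the vector $S$ has independent components $\mathcal N(U,\sigma^2I_q)$ and $S^\perp$. The Efron–Stein inequality and the two Poincaré inequalities give

$$
\mathbb E\operatorname{Var}(T\mid U)\le\sigma^2\,\mathbb E|\nabla T|^2.\tag{23}
$$

By (3) and by data processing,

$$
\mathsf h(T\mid U)\le\frac q2\log(2\pi\sigma^2)+\frac{\mathbb E\operatorname{Var}(T\mid U)}{2\sigma^2},\tag{24}
$$

$$
I(U;T)\le I(U;S)=\mathsf h(S^\parallel)-\frac q2\log(2\pi e\sigma^2).\tag{25}
$$

Since $\mathsf h(T)=\mathsf h(T\mid U)+I(U;T)$, these three bounds give

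$$
F(T)\ge\frac q2-\mathsf h(S^\parallel).
$$

The maps $s\mapsto Os^\parallel+v$ attain this value.

Conversely, a minimizer gives equality in (23), (24) and (25). Equality in the Efron–Stein inequality forces $T$ to be a sum of a function of $s^\parallel$ and a function of $s^\perp$. Equality in the Gaussian Poincaré inequality forces the first function to be affine. Hence $T(s)=As^\parallel+\varphi(s^\perp)$ almost everywhere.

The vector $T-AU$ is independent of $U$. By equality in (24), it is Gaussian with covariance $\sigma^2I_q$. Therefore

$$
\sigma^2AA^\top+\operatorname{Cov}\varphi(S^\perp)=\sigma^2I_q,\tag{26}
$$

and in particular $A^\top A\preceq I_q$.

Let $T'=(I_q-A^\top A)^{1/2}U+\sigma G'$, with $G'$ an independent standard Gaussian vector. The pair $(T,T')$ is an isometric image of $U$ plus white noise of variance $\sigma^2$. So $I(U;T,T')=I(U;S)$, and equality in (25) gives $I(U;T'\mid T)=0$. The conditional law of $U$ given $T$ is equivalent to the law of $U$. It follows that $(I_q-A^\top A)^{1/2}U$ is almost surely constant. By (B1), $A$ is orthogonal, and then $\varphi$ is constant by (26).

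For the convergence statement, test (21) against the bounded continuous function $(s,y)\mapsto\min(1,|y-T(s)|)$, and use $\sqrt{2\alpha/L}\sim\sqrt{2\log\xi}/\log n$. ∎

*Proof of Proposition 5.* Let $T(s)=As+v$. Since $F(T)$ is finite, $A$ has rank $q$, and $T(S)$ has a positive density $\nu$. After a rotation, $AA^\top$ is diagonal, with first entry $\lambda>0$. Let $\bar\beta(y)=\mathbb E[\beta(S)\mid T(S)=y]$.

For $\zeta\in C_c^\infty(\mathbb R^q)$, add $\theta\,\zeta(T)$ to the first coordinate of $T$. For small $\theta$, the entropy changes by $\mathbb E\log(1+\theta\,\partial_1\zeta(T))$. Differentiating $F$ at $\theta=0$ gives

$$
\int(\lambda\bar\beta-1)\,\nu\,\partial_1\zeta=0 .
$$

So the integrable function $(\lambda\bar\beta-1)\nu$ does not depend on $y_1$, and it must vanish. Hence $\bar\beta=1/\lambda$. ∎

If $-\mathsf h$ is replaced by $\log\int\nu^2$, the same variation gives $\lambda\bar\beta\,\nu=\nu^2/\int\nu^2$. Then $\nu$ would be bounded below on $\mathbb R^q$, which is impossible. This proves the remark in Section 5.
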